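# Online Learning of Nearest Prototype Classifiers with Provably Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest prototype classifier (NPC) labels a point by the closest of $k$ prototypes in $\mathbb R^d$. Guruganesh, Liu, Schneider and Wang (2021) studied how to learn an unknown NPC online when a wrong label costs the excess distance to its prototype. For the $\ell_p$-distance they bounded the total loss independently of the number $T$ of rounds, provided that $p$ is even, or that $p>2$ and the prototypes are separated. They left open the range $1\le p<2$ and the case of arbitrary norms. We settle both.

For every $1\le p<\infty$ we give a polynomial-time learner with expected total loss $O(p^4kd\log^2(2d))$. It needs no separation and reduces the dependence on $k$ from quadratic to linear, which is optimal. Without limits on running time, total loss $12kd$ is possible for every norm. For $\ell_\infty$, however, a polynomial-time learner with loss $\mathrm{poly}(d)\,T^{1-\gamma}$ would learn DNF formulas in polynomial time, even with two prototypes.

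## 1. Introduction

Mistake bounds for online classification usually require a margin, since an adversary can force errors forever by querying ever closer to the decision boundary. Guruganesh et al. (2021) proposed to drop this requirement and to charge each error by its size. For an NPC the size is the distance to the predicted prototype minus the distance to the nearest one. The learner sees the correct label but never the charge.

They gave efficient learners with total loss $O(k^2d\log d)$ for inner-product similarity and $k^2\,\mathrm{poly}(p,d)$ for even $p$. For other $p>2$ their bound is $k^2\,\mathrm{poly}(p,d)/(\Delta(p-2)^2)$, where $\Delta$ is the separation of the prototypes. They posed $1\le p<2$ and arbitrary norms as an open problem. They also asked whether a factor $k$ can be removed from the accompanying mistake bound.

Scores that are linear in finitely many unknowns are studied as contextual recommendation or online inverse optimization (Gollapudi et al., 2021). There, efficient bounds independent of $T$ are now known (Cai et al., 2026). Unless $p$ is even, however, the functions $x\mapsto|x-w|^p$ span an infinite-dimensional space. For general classes, Joshi et al. (2025) introduced a weighted vote for learning from correct demonstrations, and Dewasurendra (2026) ran it at all accuracies simultaneously. This vote enumerates a cover of the class, which takes exponential time for NPCs.

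**Contributions:** we show that the loss can be bounded for every norm, and that among the $\ell_p$-norms only $\ell_\infty$ poses a computational obstacle.

A) For every finite $p\ge1$ we give an efficient learner whose loss is independent of $T$ and of the separation, and linear in $k$.

B) The learner rests on a result for linear scores with finitely many large and infinitely many small coefficients. It runs exponential weights over a continuum of perturbed leaders, arranged so that the weights stay log-concave.

C) For arbitrary norms the multiscale vote gives loss $12kd$, and we prove a matching lower bound for $\ell_\infty$. In the Euclidean case we also bound the total distance to the predicted Voronoi cells.

D) For $\ell_\infty$ we show that efficient learning is at least as hard as learning DNF formulas.

## 2. Online Learning of NPCs

**Definition 2.1.** Unknown prototypes $w_1,\dots,w_k$, $k\ge2$, are fixed in the unit ball of a known norm on $\mathbb R^d$. In round $t$ an adversary who knows the past chooses a query $z_t$ in this ball and the index $y_t$ of a nearest prototype. The learner sees $z_t$, predicts $\hat y_t$, and then sees $y_t$. Its **loss** is
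$$L_t=\|z_t-w_{\hat y_t}\|-\|z_t-w_{y_t}\|\in[0,2].$$

**Definition 2.2.** In computational statements the queries are finite binary fractions and $p$ is rational or infinite. A learner is **efficient** if round $t$ takes time polynomial in $k$, $d$, the length of the input so far and, for finite $p$, in $p$.

The prototypes are arbitrary real vectors, and no loss bound depends on the precision of the queries. Guruganesh et al. normalize by the Euclidean ball. For $p\ge2$ it lies inside the $\ell_p$-ball, and for $p<2$ rescaling multiplies our bounds by $O(d^{1/p-1/2})$.

| Distance | Guruganesh et al. | Here, efficient | Here, any running time |
|---|---|---|---|
| $\ell_p$, $1\le p<2$ | open | $O(kd\log^2(2d))$ | $12kd$ |
| $\ell_p$, $p$ even | $k^2\,\mathrm{poly}(p,d)$ | $O(p^4kd\log^2(2d))$ | $12kd$ |
| $\ell_p$, other finite $p>2$ | $\frac{k^2\mathrm{poly}(p,d)}{\Delta(p-2)^2}$ | $O(p^4kd\log^2(2d))$ | $12kd$ |
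| $\ell_\infty$; general norms | open | DNF-hard | $12kd$ |

*Table 1: Total loss over any number of rounds.*

Let $N_T(\epsilon)$ be the number of rounds $t\le T$ with $L_t>\epsilon$. Since $L_t\le2$,
$$\sum_{t\le T}L_t\le\sum_{j\ge0}2^{-j}N_T(2^{-j}).\tag{1}$$
It therefore suffices to bound $N_T(\epsilon)$ by a power of $1/\epsilon$ with exponent below one.

### 2.1. Bounded loss for every norm

An *expert* assigns to each query a set of approved labels. The next lemma is the vote of Joshi et al. (2025) in the multiscale form of Dewasurendra (2026).

**Lemma 2.3.** *Let $\mathcal E_0,\mathcal E_1,\dots$ be finite nonempty sets of experts. There is a deterministic learner such that every $e\in\mathcal E_j$ that approves all true labels fails to approve the prediction in at most $j+1+\log_2|\mathcal E_j|$ rounds.*

Applying it to NPCs needs only a net of the ball and the triangle inequality.

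**Theorem 2.4.** *For every norm there is a deterministic learner with $N_T(2^{-j})\le2kd(j+2)$ for all $j\ge0$ and all $T$. Its total loss is at most $12kd$.*

**Theorem 2.5.** *Let $1\le p\le\infty$ and $2\le k\le2^{\lfloor d/2\rfloor}$. For the $\ell_p$-distance, every learner has expected total loss at least $\frac1{64}\lfloor k/2\rfloor\lfloor d/2\rfloor^{1-1/p}$ on some instance.*

In this range of $k$, Theorem 2.4 is thus tight for $\ell_\infty$, and a linear dependence on $k$ is necessary for every $p$.

Guruganesh et al. motivate their loss by the distance from $z_t$ to the predicted Voronoi cell $V_{\hat y_t}\subseteq\mathbb R^d$, and note that the two quantities differ. The triangle inequality gives $L_t\le2\,\mathrm{dist}(z_t,V_{\hat y_t})$, but there is no converse. In the Euclidean case the sum of these distances can be bounded too.

**Proposition 2.6.** *For the Euclidean norm there is a deterministic learner with $\sum_t\mathrm{dist}(z_t,V_{\hat y_t})=O(kd^2\log k)$.*

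## 3. Efficient Learning for $\ell_p$-Distances

Our main result is the following.

**Theorem 3.1.** *For every $1\le p<\infty$ there is an efficient randomized learner such that, for all $T$ and $0<\epsilon\le1$,*
$$\mathbb E\,N_T(\epsilon)=O\!\left(p^2kd\log(2d)\;\epsilon^{-p/(p+1)}\log(2d/\epsilon)\right).$$
*Its expected total loss is $O(p^4kd\log^2(2d))$. The implied constants are absolute.*

A loss $\epsilon$ may correspond to a difference of only $\epsilon^p$ between $p$-th powers of distances. Approximating every $|x-w|^p$ this well by piecewise polynomials on a common mesh takes about $1/\epsilon$ pieces. This is exactly the rate at which (1) diverges.

We therefore use a coarser mesh and keep the approximation error in the model. The error is concentrated near $x=w$, so its coefficients in a multiresolution basis have a small sum. The learner must now handle both kinds of coefficients at once.

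### 3.1. A learner for linear scores

**Definition 3.2.** A **linear model** consists of:

- a countable set of coordinates $u$, of which $D<\infty$ are *dense* and the others *sparse*;
- for each query $z$ and label $i$, a finitely supported feature vector $\psi_i(z)$ with $\|\psi_i(z)\|_1\le1$;
- bounds $B,M\ge1$ and a price $\lambda_u\ge0$ for each sparse coordinate.

We put $M_u=M$ on sparse coordinates, and $M_u=1$, $\lambda_u=0$ on dense ones. We require
$$\Phi_0:=\sum_u12M_ue^{-\lambda_u/12}<\infty.$$
A vector $\theta$ is **admissible** if $|\theta_u|\le B-1$ on dense coordinates and $|\theta_u|\le M$ on sparse ones. Its **cost** is
$$\mathrm{cost}(\theta)=D\ln B+\Phi_0+\sum_u\lambda_u|\theta_u|.$$

We use models $j=0,1,\dots$, where model $j$ starts in round $t_j>j$. We omit the index $j$ within a model. The potential has three ingredients.

**i) A concave gain.** Put
$$\delta_t=\psi_{\hat y_t}(z_t)-\psi_{y_t}(z_t),\qquad g(a)=\min\{a,\ a/4,\ 1/4\}.$$
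A vector $\theta$ gains $g(\langle\theta,\delta_t\rangle)$ in round $t$. The function $g$ is concave, nondecreasing and 1-Lipschitz. Unequal slopes at zero also appear in the leaky losses used for noisy halfspaces (Diakonikolas et al., 2019).

**ii) A perturbed leader around each center.** A *center* is a vector $c\in[-B,B]^D$ supported on the dense coordinates. A *correction* is a finitely supported vector $v$ with $|v_u|\le M_u$. Let the $\xi_u$ be independent with density $\frac1{24}e^{-|x|/12}$, and define
$$H_t(c,v,\xi)=\sum_{t'=t_j}^{t}g(\langle c+v,\delta_{t'}\rangle)+\sum_u(\xi_uv_u-\lambda_u|v_u|),$$
$$\Phi_t(c)=\mathbb E_\xi\max_vH_t(c,v,\xi).$$
This is the perturbation of Kalai and Vempala (2005). Before the model starts, $\Phi_t(c)=\sum_uM_u\mathbb E(|\xi_u|-\lambda_u)_+=\Phi_0$. Since $H_t$ is jointly concave in $(c,v)$, the function $\Phi_t$ is concave.

**iii) Exponential weights over the centers.** With $c$ uniform in the box of the respective model, let
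$$W_t=\sum_{j\ge0}2^{-j-1}\,\mathbb E_c\exp\big(\Phi^j_t(c)-\Phi^j_0\big),\qquad W_0=1.$$

The corrections are what remove the dependence on $T$. A center that is merely close to the truth could lose a little in every round. With a correction it reaches the truth exactly.

Write $W_t(i,y)$ for the value that $W_t$ takes if $\hat y_t=i$ and $y_t=y$.

> **Algorithm 1** (round $t$)
>
> 1. Receive $z_t$. Compute estimates $\widehat W(i,y)$ that, with probability at least $1-t^{-2}$, are all within a factor $e^{\pm1/t^2}$ of $W_t(i,y)$.
> 2. Find a distribution $\pi$ on the labels that minimizes $\max_y\sum_i\pi_i\widehat W(i,y)$.
> 3. Predict $\hat y_t\sim\pi$ and receive $y_t$.

Guruganesh et al. also choose a random label by a linear program over changes of a potential. Here a good distribution exists because the changes are dominated by an antisymmetric matrix.

**Lemma 3.3.** *In every round, $W_t(i,y)\le\frac32W_{t-1}$ for all $i,y$. Moreover, some distribution $\pi$ satisfies $\sum_i\pi_iW_t(i,y)\le W_{t-1}$ for all $y$.*

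**Theorem 3.4.** *Fix an admissible vector $\theta$ of model $j$, and suppose that $y_t$ minimizes $\langle\theta,\psi_i(z_t)\rangle$ over $i$ in every round. Then Algorithm 1 satisfies*
$$\mathbb E\,\#\{t\le T:\langle\theta,\delta_t\rangle\ge1\}\le t_j+4\big(\mathrm{cost}(\theta)+j+6\big).$$
*For rational models, round $t$ takes time polynomial in $t$, $k$ and the following parameters of the started models: $D$, $M$, $\log B$, and the length of the feature vectors seen so far together with their prices.*

With dense coordinates only, this removes the extra factor $k$ from the mistake bound of Guruganesh et al., when the margin is measured by the loss.

**Corollary 3.5.** *On the Euclidean unit ball, let $y_t$ maximize $\langle z_t,w_i\rangle$ and let $L_t=\langle z_t,w_{y_t}-w_{\hat y_t}\rangle$. An efficient learner achieves $\mathbb E\,N_T(\epsilon)=O(kd\log(2d/\epsilon))$ for all $0<\epsilon\le1$ simultaneously.*

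### 3.2. How to write the $\ell_p$-distance as a linear score

For $n\ge0$ and $0\le b<2^n$, let $\Lambda_{n,b}$ be the Faber–Schauder hat function on $[b2^{-n},(b+1)2^{-n}]$. It equals one at the midpoint, is linear on both halves, and vanishes outside the interior. At a binary fraction only finitely many hats are nonzero, at most one for each $n$.

**Lemma 3.6.** *Let $p\ge1$, $m=\lceil p\rceil+1$ and $\omega\in\mathbb R$. On $[0,1]$,*
$$|x-\omega|^p=\sum_{r=0}^m\alpha_rx^r+\sum_{n,b}\beta_{n,b}\Lambda_{n,b}(x),$$
*where*
$$|\alpha_r|\le128^p(1+|\omega|)^p,\qquad\sum_b|\beta_{n,b}|\le\frac{128^p\,2^{-n}}{(1+|\omega|)^2}.$$

We apply the lemma on each interval of a mesh of width $1/M$, taking the $\alpha_r$ as dense and the $\beta_{n,b}$ as sparse. The second bound is summable over the intervals. For fixed $p$, and up to logarithms, the cost per prototype and coordinate is then $M+(M\epsilon)^{-p}$. The choice $M\approx\epsilon^{-p/(p+1)}$ gives Theorem 3.1.

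## 4. The $\ell_\infty$-Distance

The exponent $p/(p+1)$ tends to one as $p\to\infty$. At $p=\infty$ even a much weaker guarantee is hard to achieve.

**Theorem 4.1.** *Suppose that for the $\ell_\infty$-distance and $k=2$ an efficient learner has expected total loss at most $\mathrm{poly}(d)\,T^{1-\gamma}$ for a constant $\gamma>0$. Then polynomial-size DNF formulas are PAC learnable in polynomial time under arbitrary distributions.*

The conclusion is false under the random $K$-SAT assumption of Daniely and Shalev-Shwartz (2016). Under that assumption, Theorem 2.4 has no efficient version for general norms.

The proof encodes a term by an $\ell_\infty$-prototype, as Voráček and Hein (2022) encode a clause in their hardness proof for certification. A hidden threshold then makes a single labeled sequence consistent with the prototypes of every term of the formula.

## 5. Conclusion

NPCs can be learned online with bounded total loss for every norm. This can be done efficiently for every finite $p$, but not for $p=\infty$ unless DNF formulas are efficiently learnable. For finite $p$ our upper and lower bounds still differ in their dependence on $d$, and the running time is a polynomial of high degree. We do not give an efficient version of Proposition 2.6.

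## References

- Cai, Y. et al. Efficient online inverse optimization with $O(d)$ regret. Preprint, 2026.†
- Daniely, A. and Shalev-Shwartz, S. Complexity theoretic limitations on learning DNF's. COLT, 2016.
- Dewasurendra, P. Multiscale reward hedging from correct demonstrations. Preprint, 2026.†
- Diakonikolas, I., Gouleakis, T., and Tzamos, C. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019.
- Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., and Schneider, J. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.
- Guruganesh, G., Liu, A., Schneider, J., and Wang, J. Margin-independent online multiclass learning via convex geometry. NeurIPS, 2021. arXiv:2111.08057.
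- Joshi, N. et al. Learning to answer from correct demonstrations. Preprint, 2025.†
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. JCSS, 2005.
- Lovász, L. and Vempala, S. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
- Schapire, R. The strength of weak learnability. Machine Learning, 1990.
- Voráček, V. and Hein, M. Provably adversarially robust nearest prototype classifiers. ICML, 2022.

† Cited from memory, for credit only. No proof relies on these preprints.

# Appendix

The proofs of the auxiliary results of Section 3 precede the proof of Theorem 3.1 in App. G.

## A. Proofs of Lemma 2.3 and Theorem 2.4

*Proof of Lemma 2.3.* Give each $e\in\mathcal E_j$ the weight $2^{-j-1}/|\mathcal E_j|$, so that the total weight is one. Predict a label whose approving experts have the largest total weight. Then multiply the weight of each expert $e$ by
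$$1+\mathbf 1[e\text{ approves }y_t]-\mathbf 1[e\text{ approves }\hat y_t].$$
By the choice of $\hat y_t$, the total weight does not increase. An expert that approves all true labels never loses weight, and it doubles its weight whenever it does not approve the prediction. Since its weight stays at most one, the bound follows. ∎

*Proof of Theorem 2.4.* Let $\epsilon=2^{-j}$. By the volume argument, the unit ball has an $\epsilon/4$-net $\mathcal N_j$ with $|\mathcal N_j|\le(9\cdot2^j)^d$. Let $\mathcal E_j=\mathcal N_j^k$, where the expert $(u_1,\dots,u_k)$ approves $i$ at $z$ if
$$\|z-u_i\|\le\min_{i'}\|z-u_{i'}\|+\epsilon/2.$$
Take an expert with $\|u_i-w_i\|\le\epsilon/4$ for all $i$. By the triangle inequality, it approves every true label and no label with loss above $\epsilon$. Hence
$$N_T(\epsilon)\le j+1+kd(j+\log_29)\le2kd(j+2).$$
Now apply (1) and $\sum_j2^{-j}(j+2)=6$. ∎

## B. Proof of Theorem 2.5

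Let $m=\lfloor d/2\rfloor$ and $\mu=m^{-1/p}$, and work in $\mathbb R^m\times\mathbb R^m$. By volume, the $\ell_p$-ball of radius $1/2$ in $\mathbb R^m$ contains $2^m$ points $o_r$ at pairwise distance at least $1/4$.

For $r\le\lfloor k/2\rfloor$, draw independent uniform $\sigma_r\in\{\pm1\}^m$ and place two prototypes at $(o_r,\pm\mu\sigma_r/16)$. If $k$ is odd, place the last one at an unused point $(o_r,0)$. Query each point $(o_r,e_l/16)$ once, for $r\le\lfloor k/2\rfloor$ and $l\le m$.

The two prototypes of pair $r$ have distances $f(1\mp\mu\sigma_{r,l})/16$ from this query, where $f(a)=(1-1/m+a^p)^{1/p}$. The function $f$ is increasing, and $f'\ge1/2$ on $[1,\infty)$. So the two distances differ by at least $\mu/32$. By taking limits, this also holds for $p=\infty$.

The smaller distance is at most $1/8$, while all other prototypes are at distance at least $1/4$. Thus the label is decided by the fresh fair coin $\sigma_{r,l}$, and every wrong prediction costs at least $\mu/32$. Each of the $m\lfloor k/2\rfloor$ rounds has expected loss at least $\mu/64$. ∎

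## C. Proof of Proposition 2.6

Let $\epsilon=2^{-j}$ and let $\mathcal N_j$ be as in App. A. Every choice of prototypes defines the table
$$\{(x,i)\in\mathcal N_j\times[k]:\ \mathrm{dist}(x,V_i)\le\epsilon/2\}.$$
Let $\mathcal E_j$ be the set of these tables. A table approves $i$ at $z$ if it contains $(x,i)$, where $x$ is a fixed nearest net point to $z$. The true table approves every true label and no label with $\mathrm{dist}(z,V_i)>\epsilon$.

It remains to count the tables. The cell $V_i$ is given by $k-1$ linear constraints. Its nearest point to $x$ is the projection of $x$ onto the flat defined by some linearly independent set of at most $d$ constraints. There are at most $k^d$ such sets. By Cramer's rule, the signs of $k+1$ polynomials of degree $O(d)$ in the prototypes decide whether a set is independent, whether the projection is feasible, and whether it is within $\epsilon/2$ of $x$.

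By Warren's bound (Goldberg and Jerrum, 1995), $s$ polynomials of degree at most $q$ in $n$ variables have at most $(8eqs)^n$ sign patterns. With $n=kd$ and $s=|\mathcal N_j|k^{d+1}(k+1)$, this gives $\log|\mathcal E_j|=O(kd^2(j+\log k))$. Since $\mathrm{dist}(z_t,V_{\hat y_t})\le2$, Lemma 2.3 and the summation in (1) finish the proof. ∎

## D. Proof of Lemma 3.3

Fix a started model and a center $c$. Since $\sum_u\Pr(|\xi_u|>\lambda_u)<\infty$, almost surely only finitely many coordinates have $|\xi_u|>\lambda_u$. The gains also involve only finitely many coordinates, so all maxima over $v$ are attained.

Let $v(\xi)$ be a measurable choice of a maximizer of $H_{t-1}(c,\cdot,\xi)$. It does not depend on $(i,y)$. For a pair $(i,y)$ write
$$\delta=\psi_i(z_t)-\psi_y(z_t),\qquad a_{iy}(\xi)=\langle c+v(\xi),\delta\rangle.$$

**Comparison with a shifted perturbation.** Fix $\xi$ and put $H=H_{t-1}(c,\cdot,\xi)$. Let $v'$ maximize $H_t=H+g(\langle c+\cdot\,,\delta\rangle)$. Let $v''=v(\xi+2\delta)$, which maximizes $H+2\langle c+\cdot\,,\delta\rangle$. With $a'=\langle c+v',\delta\rangle$ and $a''=\langle c+v'',\delta\rangle$, optimality gives
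$$g(a')-g(a'')\ge H(v'')-H(v')\ge2(a'-a'').$$
Since $g$ is 1-Lipschitz, this forces $a'\le a''$. Since $g$ is nondecreasing,
$$\max_vH_t-\max_vH\le g(a')\le g(a'')=g\big(a_{iy}(\xi+2\delta)\big).\tag{2}$$

**Removing the shift.** Put
$$P=\mathbb E\min\{(a_{iy})_+,1\},\qquad Q=\mathbb E\min\{(a_{iy})_-,1\},$$
so that $P+Q\le1$. Because $\|2\delta\|_1\le4$, the law of $\xi+2\delta$ has a density between $e^{-1/3}$ and $e^{1/3}$ with respect to the law of $\xi$. Also $g(a)\le\frac14\min\{a_+,1\}-\min\{a_-,1\}$. Taking expectations in (2) gives
$$\Phi_t(c)-\Phi_{t-1}(c)\le\tfrac14e^{1/3}P-e^{-1/3}Q\le P\ln\tfrac32+Q\ln\tfrac12.$$
By convexity of the exponential function,
$$e^{\Phi_t(c)-\Phi_{t-1}(c)}\le\tfrac32P+\tfrac12Q+(1-P-Q)=1+\tfrac12\,\mathbb E_\xi\,\mathrm{clip}(a_{iy}),$$
where clip denotes truncation to $[-1,1]$.

**Summing over centers and models.** We obtain $W_t(i,y)\le W_{t-1}+\frac12A_{iy}$, where
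$$A_{iy}=\sum_{j:\,t_j\le t}2^{-j-1}\,\mathbb E_c\Big[e^{\Phi^j_{t-1}(c)-\Phi^j_0}\;\mathbb E_\xi\,\mathrm{clip}(a_{iy})\Big].$$
The bound $|A_{iy}|\le W_{t-1}$ proves the first claim. Since $a_{iy}=-a_{yi}$, the matrix $A$ is antisymmetric, so its zero-sum game has value zero. Hence some $\pi$ satisfies $\sum_i\pi_iA_{iy}\le0$ for all $y$. ∎

## E. Proofs of Theorem 3.4 and Corollary 3.5

**Upper bound on $W_T$.** Condition on the past and on $(z_t,y_t)$. If the estimates in step 1 are accurate, Lemma 3.3 shows that the computed distribution satisfies $\sum_i\pi_iW_t(i,y_t)\le e^{2/t^2}W_{t-1}$. Otherwise we still have $W_t\le\frac32W_{t-1}$. So the conditional expectation of $W_t$ is at most
$$\big(e^{2/t^2}+\tfrac12t^{-2}\big)W_{t-1}\le e^{5/(2t^2)}W_{t-1}.$$
Therefore $\mathbb EW_T\le e^5$, and $\mathbb E\ln W_T\le5$ by Jensen's inequality.

**Lower bound on $W_T$.** Fix the whole history. Let $N$ be the number of rounds $t_j\le t\le T$ with $\langle\theta,\delta_t\rangle\ge1$. By assumption $\langle\theta,\delta_t\rangle\ge0$ in every round, so the total gain of $\theta$ is at least $N/4$.

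A uniform center is within distance one of $\theta$ in all dense coordinates with probability $B^{-D}$. For such a center $c$, let $v=\theta-c$ on the dense coordinates and on the supports of the $\delta_t$, and let $v=0$ elsewhere. This is a correction, and it does not depend on $\xi$. Since $\mathbb E\xi_u=0$,
$$\Phi_T(c)\ge N/4-\sum_u\lambda_u|\theta_u|.$$
It follows that $\ln W_T\ge N/4-\mathrm{cost}(\theta)-(j+1)$. Taking expectations and adding the rounds before $t_j$ proves the bound.

**Running time.** At most $t$ models have started, and the others add a known constant to $W_t$. Step 2 is a linear program. It therefore suffices to treat one model and one pair $(i,y)$. We must estimate $\mathbb E_c\,e^{\Phi_t(c)-\Phi_0}$ within a factor $e^{\pm O(\eta)}$, with failure probability $O(\eta)$, where $\eta$ is a small constant multiple of $k^{-2}t^{-3}$.

A sparse coordinate outside the supports of the $\delta_{t'}$, $t'\le t$, contributes equally to $\Phi_t$ and $\Phi_0$, so we discard it. On the remaining coordinates, $Z(c,\xi)=\max_vH_t(c,v,\xi)$ is the value of a linear program. It is concave in $c$, it is $2t$-Lipschitz in $c$ for $\|\cdot\|_\infty$, and it is $M$-Lipschitz in $\xi$ for $\|\cdot\|_1$. In particular, rounding $c$ and $\xi$ to polynomially many bits is harmless.

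Replace $\Phi_t$ by an average $\widehat\Phi$ of the functions $Z(\cdot,\xi)$ over independent draws of $\xi$. We have $|Z(c,\xi)-Z(c,0)|\le M\|\xi\|_1$, which has polynomially bounded subexponential norm. Apply Bernstein's inequality and a union bound over a grid of spacing $\eta/t$ in the box. The logarithm of the grid size is $O(D\log(Bt/\eta))$. So polynomially many draws give $\sup_c|\widehat\Phi-\Phi_t|=O(\eta)$ with probability $1-\eta$.

The function $\widehat\Phi$ is again concave and $2t$-Lipschitz. We finish with log-concave integration (Lovász and Vempala, 2006). Given an evaluation oracle for a concave $L$-Lipschitz function $f$ on $[-B,B]^D$, it estimates $\int e^f$ within a factor $1\pm\eta$, with probability $1-\eta$, in time polynomial in $D$, $\log(BL)$ and $1/\eta$. ∎

*Proof of Corollary 3.5.* Model $j$ has $kd$ dense coordinates, $B=1+d2^j$ and $t_j=j+1$. The vector $\psi_i(z)$ equals $z/d$ in the $i$-th block and zero elsewhere. For $\theta=-d2^j(w_1,\dots,w_k)$ we have $\langle\theta,\delta_t\rangle=2^jL_t$ and $\mathrm{cost}(\theta)=kd(\ln B+12)$. Apply Theorem 3.4. ∎

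## F. Proof of Lemma 3.6

Let $R$ be a Lipschitz function on $[0,1]$ whose derivative has total variation $V$. Successive linear interpolation gives
$$R(x)=R(0)+(R(1)-R(0))x+\sum_{n,b}\beta_{n,b}\Lambda_{n,b}(x).$$
Here $\beta_{n,b}$ is the value of $R$ at the midpoint of the interval minus the mean of its values at the endpoints. So $|\beta_{n,b}|$ is at most $2^{-n-2}$ times the oscillation of $R'$ on the open interval, and
$$\sum_b|\beta_{n,b}|\le2^{-n-2}V.\tag{3}$$

**Case $|\omega|\le3$.** Take $R(x)=|x-\omega|^p$. It is convex, with $0\le R\le4^p$ and $V\le2p4^{p-1}\le8^p$. As $(1+|\omega|)^2\le16$, both claims follow.

**Case $|\omega|>3$.** Expand
$$|x-\omega|^p=\sum_{r\ge0}\binom pr|\omega|^p(-x/\omega)^r.$$
We have $|\binom pr|\le2^{p+1}$ for all $r$. Indeed, $0\le\binom pr\le\binom{\lceil p\rceil}r$ for $r\le\lceil p\rceil$, and the absolute values do not increase afterwards.

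Let $R$ be the sum of the terms with $r>m$. For these, $|\omega|^{p-r}\le\omega^{-2}3^{m+1-r}$. Thus $R(0)=0$, $|R(1)|\le2^p$, and
$$V\le\sup|R''|\le\frac{2^{p+1}}{\omega^2}\sum_{r>m}r^23^{m+1-r}\le\frac{9\cdot2^p(p+3)^2}{\omega^2}\le\frac{16\cdot32^p}{(1+|\omega|)^2}.$$
With (3) this bounds the $\beta_{n,b}$. The polynomial part consists of the terms with $r\le m$ and of $R(1)x$, so its coefficients are at most $3\cdot2^p|\omega|^p$ in absolute value. ∎

## G. Proof of Theorem 3.1

**The models.** Let $m=\lceil p\rceil+1$ and $S=\lceil\log_2d\rceil$. For model $j$ put
$$M=2^{13+\lceil jp/(p+1)\rceil},\qquad B=1+M(4dM)^{\lceil p\rceil},\qquad t_j=\max\{j+1,\lceil2^{j/2}\rceil\}.$$
The coordinates come in blocks $(i,l,s,h)$, where $i\in[k]$, $l\in[d]$, $s\in\{0,\dots,S\}$ and $h\in\{-M,\dots,M\}$. Each block has dense coordinates $r=0,\dots,m$. It also has a sparse coordinate for every hat $(n,b)$, with price $12(2n+\log_2M)$.

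Thus $D=O(pkd\log(2d)M)$. The sparse coordinates of one block contribute at most $12\sum_n(2e^{-2})^n\le17$ to $\Phi_0$, so $\Phi_0=O(D)$.

**The features.** Consider a query $z$ and a coordinate $l$. Let $s=s_l$ be the largest $s\le S$ with $|z_l|\le2^{-s}$. Write $2^sMz_l=h+x$ with $h$ an integer and $x\in[0,1)$, and put $\kappa_s=2^{-\lceil(s+5)p\rceil}$. In block $(i,l,s,h)$ the vector $\psi_i(z)$ has the entries
$$\kappa_sx^r\qquad\text{and}\qquad\kappa_s(3/4)^n\Lambda_{n,b}(x).$$
Outside these $d$ blocks it is zero. It is rational and finitely supported because $x$ is a binary fraction.

For each $l$, either $2^{-s_l}\le2|z_l|$ or $s_l=S$. Hence $\sum_l2^{-s_lp}\le2^p+1$, and
$$\|\psi_i(z)\|_1\le32^{-p}(2^p+1)(m+5)\le1.$$

**The true vector.** For block $(i,l,s,h)$, apply Lemma 3.6 with $\omega=2^sMw_{i,l}-h$. Put $\Gamma_s=(2^{j-s}/M)^p/\kappa_s$, and let $\theta$ have the entries $\Gamma_s\alpha_r$ and $\Gamma_s(4/3)^n\beta_{n,b}$ in this block. Since $|z_l-w_{i,l}|=|x-\omega|/(2^sM)$, we get the exact identity
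$$\langle\theta,\psi_i(z)\rangle=2^{jp}\|z-w_i\|_p^p.$$
So the true label always minimizes the score. Since $a^p-b^p\ge(a-b)^p$ for $a\ge b\ge0$, we have $\langle\theta,\delta_t\rangle\ge1$ whenever $L_t>2^{-j}$.

**Its cost.** By the choice of $M$,
$$128^p\,\Gamma_s\le(2^{13+j}/M)^p\le2^{jp/(p+1)}\le M.$$
Also $1+|\omega|\le4dM$. By Lemma 3.6, the dense entries are at most $M(4dM)^p\le B-1$ in absolute value. The absolute values of the sparse entries at level $n$ of a block sum to at most
$$M(2/3)^n(1+|\omega|)^{-2}.$$
In particular, $\theta$ is admissible.

For fixed $(i,l,s)$ the values of $\omega$ are spaced by one, so $\sum_h(1+|\omega|)^{-2}\le4$. Therefore
$$\sum_u\lambda_u|\theta_u|\le kd(S+1)\cdot4M\sum_{n\ge0}12(2n+\log_2M)(2/3)^n=O(D\log M).$$
It follows that $\mathrm{cost}(\theta)=O(D\log B)$, where $\log B=O(p(j+\log(2d)))$.

**The loss.** Since $p/(p+1)\ge1/2$, we have $t_j=O(M)$. Theorem 3.4 now gives
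$$\mathbb E\,N_T(2^{-j})=O\!\left(p^2kd\log(2d)\,2^{jp/(p+1)}\big(j+\log(2d)\big)\right).$$
The claim for general $\epsilon$ follows by rounding $\epsilon$ down to a power of two. The bound on the total loss follows from (1) and
$$\sum_{j\ge0}2^{-j/(p+1)}\big(j+\log(2d)\big)=O\big(p^2+p\log(2d)\big).$$

**Efficiency.** A model that has started by round $t$ has $2^j\le t^2$. Its parameters $M$, $D$ and $\log B$ are therefore polynomial in $t,k,d,p$. Its feature vectors and their prices are computable in polynomial time. By Theorem 3.4 the learner is efficient. ∎

## H. Proof of Theorem 4.1

Let $F$ be a DNF formula with $s$ terms in $n$ variables, and fix a distribution of examples. By boosting (Schapire, 1990), it suffices to find, with high probability, an efficiently computable hypothesis with error at most $0.45$.

If one class has probability below $1/4$, a constant hypothesis suffices. Otherwise we can sample each class by rejection, and all terms are nonempty. We treat the second case and choose among the resulting hypotheses and the two constants by validation.

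**The queries.** In each round, draw a positive and a negative example independently. Put them in random order $(x_t,x'_t)$, and let $y_t\in\{1,2\}$ be the position of the positive one.

Maintain an open interval, initially $(1/4,1/2)$, and let $\rho_t$ be its midpoint before round $t$. After the round, keep the upper half if $y_t=1$ and the lower half if $y_t=2$. Let $\nu(x)\in\{0,1\}^{2n}$ mark the literals that are false on $x$. The query is
$$z_t=\big(\rho_t\,\nu(x_t),\ \tfrac12\nu(x'_t)\big)\in\mathbb R^{4n}.$$
It has $O(t)$ bits per coordinate, and $\rho_t$ depends only on earlier rounds. After $T$ rounds, fix $\tau$ in the final interval. Then $\rho_t<\tau$ whenever $y_t=1$, and $\rho_t>\tau$ whenever $y_t=2$.

**Every term explains the labels.** Let $C$ be a term of $F$, and let $\mathbf 1_C$ mark its literals. Put
$$w_1=(-\tfrac12\mathbf 1_C,\ 0),\qquad w_2=(0,\ -\tau\mathbf 1_C).$$
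Then
$$\|z_t-w_1\|_\infty=\tfrac12+\rho_t\,\mathbf 1[C(x_t)=0],\qquad\|z_t-w_2\|_\infty=\tfrac12+\tau\,\mathbf 1[C(x'_t)=0].$$
If $y_t=1$, then $C(x'_t)=0$ and $\rho_t<\tau$, so $w_1$ is strictly nearer. If $y_t=2$, then $C(x_t)=0$ and $\rho_t>\tau$, so $w_2$ is strictly nearer. Moreover, if the positive example satisfies $C$, a wrong prediction costs at least $1/4$.

Condition on the examples. The sequence and the prototypes are then fixed, so the loss guarantee applies to each of the $s$ pairs of prototypes. The learner sees the same sequence for all of them. Every positive example satisfies some term, so the expected number of mistakes is at most $4s\cdot\mathrm{poly}(4n)\,T^{1-\gamma}$. For some $T=\mathrm{poly}(n,s)$ this is at most $T/10$.

**The weak hypothesis.** Choose $t\le T$ uniformly and run the first $t-1$ rounds. Draw a reference example $x^\circ$ from a uniformly chosen class, a uniform position $b\in\{1,2\}$, and the learner's coins for round $t$. To classify $x$, form the query of round $t$ with $x$ in position $b$ and $x^\circ$ in the other position. Answer "positive" exactly when the learner predicts $b$.

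For a random $x$, the classes of $x$ and $x^\circ$ differ with probability $1/2$. In that case the query and its label are distributed as in round $t$, and the error probability is at most $1/10$. If the classes agree, the query is independent of $b$, and the error probability is $1/2$.

The expected error is thus at most $0.3$. By Markov's inequality, the error is at most $0.4$ with probability at least $1/4$. Independent repetitions and validation give the required weak learner. ∎
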